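# Possibility-Valued Formulas Break the Transfer of Exact Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Persia and Ozaki showed that, for a large class of logics, polynomial time exact learnability from entailments carries over to the possibilistic extension. Their theories contain only lower bounds on necessity. We prove that the transfer fails once lower bounds on possibility are also admitted, already for propositional Horn implications with all valuations equal to 1. Over $O(n)$ atoms, a learner whose hypotheses are such theories needs $2^n-1$ membership and equivalence queries or a hypothesis with $2^n$ formulas. If one-way functions exist, no other efficiently evaluable hypotheses help, even in the PAC model with membership queries. We also locate the boundary. For implications with at most $w$ head atoms, the optimal number of queries of a polynomial time learner grows with exponent $w+O(1)$. For languages closed under conjunction the transfer does hold, provided that the classical learner only submits hypotheses entailed by the target.

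## 1 Introduction

Possibilistic logic has two kinds of statements [Lang et al., 1991]. A *necessity-valued* formula says that something is certain to at least a given degree. A *possibility-valued* formula says that something is possible to at least a given degree. The second kind lets an expert assert that an option remains open.

**Example 1.** An engineer is certain that a machine overheats if its pump is worn and its valve is stuck. She considers a worn pump fully possible, and likewise a stuck valve. It does not follow that she considers overheating possible, since she may believe that the two faults never occur together. It does follow if she adds that their conjunction is fully possible. So a possibility-valued conjunction cannot be split into its conjuncts. ◁

Persia and Ozaki [2020] studied possibilistic theories in the exact learning model of Angluin [1988]. Their Theorem 17 transfers polynomial time learnability with membership and equivalence queries from classical logics to their possibilistic extensions, with Horn logic as the first application. They motivate possibilistic logic by two mutually exclusive diagnoses that are both fully possible. However, their theories are necessity-valued, and no satisfiable theory of that kind entails such a statement. We ask whether their theorem extends to theories with both kinds of formulas.

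Our main result is that it does not. The counterexample is the language of Horn *implications*, such as $a\wedge b\to c\wedge d$. The lower bound is exponential and unconditional when hypotheses belong to this language (Theorem 4). Assuming one-way functions, a superpolynomial bound holds for every efficiently evaluable representation (Theorem 5). The learner may know the entire target except for one possibility-valued conjunction of atoms.

Two upper bounds show what causes the failure. Each additional head atom raises the degree of the query bound by one, up to an additive constant (Corollary 3). The hardness also disappears when queries may contain arbitrary conjunctions (Theorem 8). Thus notations for Horn theories that are interchangeable in the necessity-valued setting now behave differently:

| Formulas in theories and queries | Necessity only | Necessity and possibility |
|---|---|---|
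| Horn clauses | polynomial | polynomial |
| Implications with at most $w$ head atoms | degree independent of $w$ | degree $w+O(1)$ |
| All implications | polynomial | exponential |
| Conjunctions of Horn clauses | polynomial | polynomial |

**Related Work.** The closest work is that of Persia and Ozaki [2020], which gives the middle column. From it we take binary search for valuations and the idea of running several copies of a classical learner. Kuželka et al. [2016] learn necessity-valued theories from default rules, and Ozaki and Troquard [2019] study query learning in an epistemic setting. We know of no earlier learnability result for possibility-valued formulas. Their semantics, and the fact that they have no clausal form, go back to Lang et al. [1991].

Horn theories are learnable from interpretations [Angluin et al., 1992] and from entailments [Frazier and Pitt, 1993]. The intersection step in Theorem 9 comes from the first of these algorithms. Our adversary follows a familiar pattern, in which each answer excludes at most one target and no small hypothesis fits the answers [Angluin, 1988; Hellerstein et al., 1996; Konev et al., 2018]. Deriving hardness from pseudorandom functions goes back to Valiant [1984], and making membership queries useless to Angluin and Kharitonov [1995]. Horn formulas with existentially quantified atoms are known to be cryptographically hard to learn [Dalmau, 1999; ten Cate, 2026]. In our setting every atom can be queried, and the hiding is done by possibility-valued literals.

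Section 2 fixes the definitions. Section 3 proves the lower bounds and Section 4 the upper bounds.

## 2 Basics

### 2.1 Possibilistic Theories

Let $L$ be a set of propositional formulas or first-order sentences. A *possibility distribution* $\pi$ assigns a number in $[0,1]$ to each interpretation. It induces
$$\Pi(\varphi)=\sup\{\pi(\mathcal I)\mid \mathcal I\models\varphi\},\qquad N(\varphi)=1-\Pi(\neg\varphi),$$
where $\sup\emptyset=0$. A *valuation* is a finite decimal in $(0,1]$. For $\varphi\in L$ and a valuation $\alpha$, the formulas $N_\alpha\varphi$ and $\Pi_\alpha\varphi$ are satisfied by $\pi$ if $N(\varphi)\ge\alpha$ and $\Pi(\varphi)\ge\alpha$, respectively. A *full knowledge base (KB)* over $L$ is a finite set of such formulas. Satisfiability and entailment are defined as usual. Like Persia and Ozaki, we do not normalise distributions. Requiring $\sup\pi=1$ amounts to adding $\Pi_1\top$ to every KB and affects none of our results.

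For a full KB $\mathcal K$, put
$$\mathcal K_\alpha=\{\varphi\mid N_\gamma\varphi\in\mathcal K,\ \gamma\ge\alpha\},\qquad \mathcal K_{>\alpha}=\{\varphi\mid N_\gamma\varphi\in\mathcal K,\ \gamma>\alpha\}.$$
The *scenario* of $\Pi_\beta\varphi\in\mathcal K$ is the classical KB $\mathcal K_{>1-\beta}\cup\{\varphi\}$, and its *weight* is $\beta$. The next lemma is essentially due to Hollunder [1994]. We include a proof for our conventions.

**Lemma 2.** *A full KB $\mathcal K$ is satisfiable iff all its scenarios are. In that case:*

1. *$\mathcal K\models N_\alpha\psi$ iff $\mathcal K_\alpha\models\psi$;*
2. *$\mathcal K\models \Pi_\alpha\psi$ iff some scenario of weight at least $\alpha$ entails $\psi$.*

*Proof.* Let $\pi$ satisfy $\mathcal K$. Countermodels of $\mathcal K_\alpha$ have value at most $1-\alpha$, which gives "if" in Point 1. As $\mathcal K$ is finite, the values of countermodels of $\mathcal K_{>1-\beta}$ are bounded by a number below $\beta$. So the supremum of $\pi$ on the models of a scenario of weight $\beta$ is at least $\beta$. Hence scenarios are satisfiable, and "if" holds in Point 2.

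Conversely, choose a model of each scenario. Give each chosen model the largest weight for which it was chosen, and give value 0 to all other interpretations. This distribution satisfies $\mathcal K$.

If no scenario of weight at least $\alpha$ entails $\psi$, choose the models of those scenarios to falsify $\psi$. Then $\Pi(\psi)<\alpha$. If $\mathcal K_\alpha\not\models\psi$, take a model of $\mathcal K_\alpha\cup\{\neg\psi\}$ and make its value at least $\min(\{1\}\cup\{1-\gamma\mid N_\gamma\varphi\in\mathcal K,\ \gamma<\alpha\})$. The distribution still satisfies $\mathcal K$, and now $N(\psi)<\alpha$. ∎

Let $\Sigma$ be a finite set of atoms and $\Sigma_\bot=\Sigma\cup\{\bot\}$, where $\bot$ is always false. An *implication* is a formula $X\to Y$ whose *body* $X$ and *head* $Y$ are subsets of $\Sigma_\bot$, read as conjunctions. We write $x$ for $\emptyset\to x$, $\neg x$ for $x\to\bot$, and $\top$ for $\emptyset\to\emptyset$. We use three kinds of languages:

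- $\mathcal H$, all implications;
- $\mathcal H_w$, the implications with at most $w$ head atoms, so that $\mathcal H_1$ consists of the Horn clauses;
- $\mathcal H^\wedge$, all conjunctions of Horn clauses.

For a set $T$ of implications, let $\mathrm{cl}_T(X)=\{y\in\Sigma_\bot\mid T\models X\to y\}$. The closed sets are $\Sigma_\bot$ and the models of $T$, viewed as sets of true atoms. They are closed under intersection. Forward chaining shows that
$$\mathrm{cl}_{T\cup\{U\to V\}}(X)=\begin{cases}\mathrm{cl}_T(X\cup V)&\text{if }U\subseteq \mathrm{cl}_T(X),\\ \mathrm{cl}_T(X)&\text{otherwise.}\end{cases}\tag{1}$$

### 2.2 Learnability

In the classical framework $\mathfrak F(L)$, examples are formulas of $L$, and targets and hypotheses are finite subsets of $L$. In the *full* framework $\mathfrak F_{N\Pi}(L)$, examples are formulas $N_\alpha\varphi$ and $\Pi_\alpha\varphi$ with $\varphi\in L$. Hypotheses are full KBs over $L$, and targets are satisfiable ones. We assume that the formulas of $L$ can be recognised in polynomial time.

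A *membership query* asks whether the target $t$ entails an example. An *equivalence query* submits a hypothesis $h$. The answer is "yes" if $h\equiv t$, and otherwise a *counterexample*, that is, an example entailed by exactly one of $h$ and $t$.

The learner receives a finite signature $\Sigma$ containing that of $t$, and all queries and answers are over $\Sigma$. The size $|t|$ counts $|\Sigma|$, the symbols of $t$, and the digits of its valuations. A *learner* is a deterministic algorithm that halts with a hypothesis equivalent to $t$. It runs in *polynomial time* if, at every step, the time used so far is polynomial in $|t|$ and the size of the largest counterexample received. It is *positive* if every hypothesis it submits is entailed by the target.

**Remark 1.** The frameworks $\mathfrak F(\mathcal H_w)$, $\mathfrak F(\mathcal H)$ and $\mathfrak F(\mathcal H^\wedge)$ have positive polynomial time learners. Indeed, Horn clauses are learnable from entailments in polynomial time [Frazier and Pitt, 1993]. Before submitting a hypothesis, test its clauses by membership queries, and hand any clause that fails back to the algorithm as a counterexample. Such a clause has size $O(|\Sigma|)$, so the time stays polynomial. From a counterexample sent by the oracle, extract a clause that the hypothesis does not entail.

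## 3 Non-Learnability Results

Both lower bounds use one construction. It hides a monotone circuit inside a scenario, so that queries reveal almost nothing beyond the function the circuit computes.

Let $D$ and $G$ be disjoint sets of atoms, the *inputs* and the *gates*, with two distinguished gates $s$ and $o_0$. Let $C$ be a set of Horn clauses whose heads lie in $G$ and whose bodies are subsets of $D\cup G$ containing $s$. Let $P\subseteq G$. For $X\subseteq D$, put
$$f(X)=1\quad\text{iff}\quad o_0\in\mathrm{cl}_C(X\cup P\cup\{s\}),$$
and $f(X)=0$ otherwise. We assume $f(\emptyset)=0$.

Fix $w\ge1$ and $r\ge2$, and write $[w]=\{1,\dots,w\}$. Add *lock atoms* $k_{j,c}$ for $j\in[w]$ and $c\in[r]$, atoms $m_1,\dots,m_w$, and atoms $o_1,\dots,o_{w-1}$. Let $o_w$ stand for $\bot$, and let $\Sigma$ be the set of all the atoms introduced. Define
$$M_j=G\cup\{m_j\}\cup\{k_{i,c}\mid i\ne j,\ c\in[r]\}\cup\{o_1,\dots,o_{j-1}\}.$$
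The *background* $B$ consists of $C$ and, for all $j\in[w]$, $c\in[r]$ and $x\in M_j$, the clauses
$$k_{j,c}\to s,\qquad o_{j-1}\wedge k_{j,c}\to o_j,\qquad m_j\to x.$$
For $\lambda\in[r]^w$, let $J_\lambda=\{k_{j,\lambda_j}\mid j\in[w]\}$ and
$$t_\lambda=\{N_1\chi\mid\chi\in B\}\cup\{\Pi_1m_j\mid j\in[w]\}\cup\{\Pi_1\neg x\mid x\in\Sigma\setminus D\}\cup\{\Pi_1(\emptyset\to J_\lambda\cup P)\}.$$

The formulas $\Pi_1\neg x$ neutralise queries that put a non-input atom in the body. The formulas $\Pi_1m_j$ neutralise queries that inspect such atoms through the head. To make this precise, call an implication $X\to Y$ *forced* if one of the following holds:

- $X\not\subseteq D$;
- $X\subseteq D$ and $f(X)=1$;
- $X\subseteq D$ and $Y\subseteq X\cup M_j$ for some $j$.

We say that $N_\alpha\psi$ is *true by default* if $B\models\psi$, and that $\Pi_\alpha\psi$ is *true by default* if $\psi$ is forced. Neither notion depends on $\lambda$.

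**Lemma 3.** *Each $t_\lambda$ is satisfiable and entails every example that is true by default. Every other example that it entails has the form $\Pi_\alpha(X\to Y)$, where the lock atoms in $Y$ are exactly those of $J_\lambda$. In particular, each example deviates from its default value in at most one $t_\lambda$.*

*Proof.* All scenarios have weight 1. We compute the closure of a set $X\subseteq D$ in each of them.

- In $B\cup\{\neg x\}$ the closure is $X$, since every clause has a body atom outside $D$.
- In $B\cup\{m_j\}$ the closure is $X\cup M_j$. Only the clauses $o_{i-1}\wedge k_{i,c}\to o_i$ need checking. For $i<j$ the head lies in $M_j$. For $i=j$ the atom $k_{i,c}$ is absent, and for $i>j$ the atom $o_{i-1}$ is absent.
- In $B\cup\{\emptyset\to J_\lambda\cup P\}$ we first derive $s$. If $f(X)=1$, we then derive $o_0,o_1,\dots,o_w=\bot$. If $f(X)=0$, the closure is $J_\lambda\cup\mathrm{cl}_C(X\cup P\cup\{s\})$, which is contained in $X\cup G\cup J_\lambda$.

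Taking $X=\emptyset$ shows that all scenarios are satisfiable. So Lemma 2 applies, and it settles the examples $N_\alpha\psi$.

An implication with $X\not\subseteq D$ is a tautology or follows from $\neg x$ for some $x\in X\setminus D$. The other forced implications hold in the third or the second kind of scenario.

Now let $X\to Y$ be entailed by a scenario but not forced. This must be the last scenario, so $Y\subseteq X\cup G\cup J_\lambda$. The only element of this set outside $X\cup M_j$ is $k_{j,\lambda_j}$. Since $Y\not\subseteq X\cup M_j$ for all $j$, we obtain $J_\lambda\subseteq Y$. ∎

For the unconditional bound, we choose $f$ so that no small hypothesis can reproduce the default values.

**Theorem 4.** *For all $n,w\ge1$ and $r\ge2$ there are $r^w$ targets in $\mathfrak F_{N\Pi}(\mathcal H_w)$, of size $O(w(n+wr))$, over a common signature of $O(n+wr)$ atoms, and with all valuations equal to 1, that have the following property. Every learner whose hypotheses are full KBs over $\mathcal H$ with fewer than $2^n$ formulas asks at least $r^w-1$ queries on one of them.*

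*This holds even if the learner uses arbitrary heads and valuations, while all counterexamples have valuation 1 and a formula in $\mathcal H_w$.*

*Proof.* Let $D=\{d_{i,0},d_{i,1}\mid i\in[n]\}$, $G=\{s,u_1,\dots,u_n,o_0\}$ and $P=\emptyset$. Let $C$ consist of
$$s\wedge d_{i,a}\to u_i\quad(i\in[n],\ a\in\{0,1\}),\qquad s\wedge u_1\wedge\dots\wedge u_n\to o_0.$$
Call $X\subseteq D$ *complete* if it meets every pair $\{d_{i,0},d_{i,1}\}$. Then $f(X)=1$ iff $X$ is complete. The targets $t_\lambda$ are over $\mathcal H_w$ and have the stated size.

**Claim 4.1.** *Every full KB $h$ over $\mathcal H$ with fewer than $2^n$ formulas disagrees with the default value of some example $N_1\psi$ or $\Pi_1\psi$ with $\psi\in\mathcal H_w$.*

*Proof.* Suppose not. Then $h$ is satisfiable, because $\Pi_1(\emptyset\to\bot)$ is false by default. Let $B'=h_{>0}$. As $h\models N_1\chi$ for all $\chi\in B$, we have $B'\models B$.

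Within this proof, "scenario" means a scenario of $h$ of weight 1. Each consists of $B'$ and one further implication. By Lemma 2, an implication in $\mathcal H_w$ is forced iff some scenario entails it. In particular, a scenario exists. Moreover,
$$\text{for every scenario }T\text{ and incomplete }X\subseteq D,\text{ there is }j\text{ with }\mathrm{cl}_T(X)\subseteq X\cup M_j.\tag{2}$$
Otherwise, pick $y_j\in\mathrm{cl}_T(X)\setminus(X\cup M_j)$ for each $j$. Then $T$ entails $X\to\{y_1,\dots,y_w\}$, which is in $\mathcal H_w$ and is not forced.

There are $2^n$ sets that contain exactly one atom from each pair. Choose such a set $W$ that differs from $U\cap D$ for every body $U$ occurring in $h$. Then every body $U$ in $h$ with $U\cap D\subseteq W$ has an incomplete input part $U\cap D$.

*The set $W$ is a model of $B'$.* Let $U\to V$ be in $B'$ with $U\subseteq W$, so $U$ is incomplete. Suppose that $V$ contains some $x\notin D$. The implication $x\to\bot$ is forced, so some scenario $T$ entails it. Then $\bot\in\mathrm{cl}_T(U)$, contradicting (2). Hence $V\subseteq D$, and (2) gives $V\subseteq U$.

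*Each $W\cup M_j$ is a model of $B'$.* The implication $\emptyset\to m_j$ is forced, so some scenario $T$ entails it. As $T\models B$, the scenario $T$ entails every atom of $M_j$. Let $U\to V$ be in $B'$ with $U\subseteq W\cup M_j$, and put $X=U\cap D$. Then $X$ is incomplete and $V\cup\{m_j\}\subseteq\mathrm{cl}_T(X)$. By (2), this set lies in $X\cup M_i$ for some $i$. Only $M_j$ contains $m_j$, so $i=j$ and $V\subseteq W\cup M_j$.

Finally, $W\to\bot$ is forced, so some scenario $T=B'\cup\{U\to V\}$ entails it. As $W$ is a model of $B'$ but not of $T$, we have $U\subseteq W$. So $U$ is incomplete, and (2) gives $V\subseteq U\cup M_j$ for some $j$. But then $W\cup M_j$ is a model of $T$ containing $W$, a contradiction. ∎

The oracle answers each membership query by its default value, and each equivalence query by an example from Claim 4.1. By Lemma 3, each answer is correct for all but at most one $t_\lambda$. So at least two targets are consistent with the first $r^w-2$ answers. They are inequivalent, because $\Pi_1(\emptyset\to J_\lambda)$ is false by default and hence is entailed by $t_\lambda$ alone. The learner therefore needs a further query. ∎

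**Corollary 1.** *The framework $\mathfrak F_{N\Pi}(\mathcal H)$ is not polynomial time learnable. For fixed $w$, every polynomial time learner for $\mathfrak F_{N\Pi}(\mathcal H_w)$ asks $\Omega(|t|^w)$ queries on infinitely many targets $t$.*

*Proof.* The counterexamples in Theorem 4 have size $O(|\Sigma|)$. For the parameters below and large $n$, a polynomial time learner therefore cannot write a hypothesis with $2^n$ formulas while some target remains consistent with the answers. For the first statement take $r=2$ and $w=n$, which gives $O(n)$ atoms, size $O(n^2)$, and $2^n-1$ queries. For the second take $r=n$, which gives size $O(n)$ and $n^w-1$ queries. ∎

Theorem 4 restricts the form of the hypotheses. Under a standard assumption this restriction can be dropped. A *polynomial time PAC learner with membership queries* may be randomised, and it also receives labelled examples drawn from an unknown distribution. With probability at least $1-\delta$ it must output a hypothesis of error at most $\varepsilon$. Its time is polynomial in $|t|$, the example size, $1/\varepsilon$ and $1/\delta$.

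**Theorem 5.** *If one-way functions exist, then $\mathfrak F_{N\Pi}(\mathcal H)$ has no polynomial time PAC learner with membership queries, for any representation of hypotheses that can be evaluated in polynomial time. This holds for $\varepsilon=\delta=1/4$, with all valuations equal to 1, and even if the learner is given all formulas of the target but one.*

*Proof.* One-way functions yield a polynomial time computable $F\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ such that no probabilistic polynomial time oracle algorithm distinguishes $F(\kappa,\cdot)$, for a random key $\kappa$, from a random function with non-negligible advantage [Goldreich et al., 1986; Håstad et al., 1999].

Take a circuit for $F$ and push its negations to the inputs. This gives a monotone circuit of polynomial size over atoms $d_{i,a}$ ("bit $i$ of the argument is $a$") and $z_{i,a}$ ("bit $i$ of the key is $a$"). Add monotone gates so that the output $o_0$ expresses the following: every pair $\{d_{i,0},d_{i,1}\}$ has a true atom, and either some pair has two true atoms or the original circuit outputs 1.

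Let $D$ consist of the $d_{i,a}$. Let $G$ consist of the gates, the $z_{i,a}$ and $s$. Let $C$ contain the usual Horn clauses deriving each gate from its inputs, with $s$ added to every body. Put $P=\{z_{i,\kappa_i}\mid i\in[n]\}$, $w=n$ and $r=2$. Only the last formula of $t_\lambda$ depends on $\kappa$ or $\lambda$.

Write $W_x=\{d_{i,x_i}\mid i\in[n]\}$ for $x\in\{0,1\}^n$. Then $f(W_x)=F(\kappa,x)$. On every other $X\subseteq D$, the value $f(X)$ is 1 iff $X$ meets every pair. So the default value of any example can be computed with at most one call to $F(\kappa,\cdot)$. By Lemma 3, $t_\lambda\models\Pi_1(W_x\to\bot)$ iff $F(\kappa,x)=1$.

Suppose that a learner exists, with time bound $q=q(n)$ on these targets. Given an oracle $g$, run the learner for at most $q$ steps on examples $\Pi_1(W_x\to\bot)$, with $x$ uniform and label $g(x)$. Answer its membership queries by their default values, using $g$ in place of $F(\kappa,\cdot)$. Then draw a fresh $x$ and accept iff the hypothesis predicts $g(x)$.

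If $g$ is a random function, we accept with probability at most $1/2+q2^{-n}$.

If $g=F(\kappa,\cdot)$, draw $\lambda$ uniformly and independently of the simulation. By Lemma 3, all answers are correct for $t_\lambda$ except with probability at most $q2^{-n}$. So we accept with probability at least $(3/4)^2-q2^{-n}=9/16-q2^{-n}$. This contradicts the pseudorandomness of $F$. ∎

Equivalence queries can be simulated by sampling [Angluin, 1988]. Under the same assumption, Theorem 5 thus also excludes polynomial time exact learners with arbitrary efficiently evaluable hypotheses.

## 4 Polynomial Time Reductions

We now show that both the long heads and the absence of conjunction are needed for these lower bounds. First we dispose of the unknown precision of the valuations.

**Lemma 6.** *Suppose that a procedure, when given $p\ge|t|$, obtains the answer "yes" to an equivalence query within known bounds on its time and its number of queries. Suppose that these bounds are monotone functions of $p$ and of the size of the largest counterexample so far. Then some learner meets the same bounds with $p=2|t|$, up to a factor $O(\log|t|)$.*

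*Proof.* Run the procedure for $p=1,2,4,\dots$. Abort a run when it exceeds a bound, cannot carry out its next step, or produces an ill-formed query. Stop at the first "yes". The first run with $p\ge|t|$ is never aborted. ∎

From now on we assume that $p\ge|t|$ is given, so every valuation in $t$ is a multiple of $10^{-p}$. For $Q\in\{N,\Pi\}$, let $\mathrm{val}_Q(\psi)$ be the largest $\alpha$ with $t\models Q_\alpha\psi$, or 0 if there is none. By Lemma 2, it is 0, 1 or a valuation in $t$. Binary search finds it with $O(p)$ membership queries.

The next example shows how a conjunction defeats the construction of Section 3.

**Example 7.** Consider the targets of Theorem 4 and a complete set $W$. Only the last scenario of $t_\lambda$ entails $W\to\bot$. Hence $t_\lambda\models\Pi_1((W\to\bot)\wedge k_{j,c})$ iff $c=\lambda_j$. The first conjunct selects a scenario and the second asks a question about it. ◁

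In general, one formula does not single out a scenario. It is enough, however, to narrow the choice gradually.

**Theorem 8.** *Let $L$ be closed under conjunction. If $\mathfrak F(L)$ has a positive polynomial time learner, then $\mathfrak F_{N\Pi}(L)$ is polynomial time learnable.*

*Proof.* Let $A$ be the classical learner. The *$\Pi$-components* of $t$ are its scenarios, with their weights. The *$N$-components* are the KBs $t_\alpha$, with weight $\alpha$, where $\alpha$ is 1 or the valuation of a necessity-valued formula of $t$. There are at most $|t|+1$ components, each of size at most $|t|$. By Lemma 2, $t\models Q_\alpha\psi$ iff some $Q$-component of weight at least $\alpha$ entails $\psi$.

We maintain a set of *threads*, initially empty. A thread has a type $(Q,\beta)$, a *record* $\theta\in L$, and an instance of $A$. Its *survivors* are the $Q$-components of weight at least $\beta$ that entail $\theta$. The invariant is that each thread has a survivor, and that all answers given to its instance are correct for each of its survivors. Records only gain conjuncts, so sets of survivors only shrink.

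When an instance asks the membership query $\chi$, we ask $Q_\beta(\theta\wedge\chi)$. If the answer is "yes", we replace $\theta$ by $\theta\wedge\chi$ and answer "yes". Otherwise no survivor entails $\chi$, and we answer "no". Both cases preserve the invariant.

When an instance submits or outputs a hypothesis $g$, every survivor entails $g$, because $A$ is positive and correct. We conjoin the formulas of $g$ to $\theta$ and suspend the instance.

Once all instances are suspended, we submit the KB $h$ that contains $Q_\beta\theta$ for each thread. Since $t\models h$, a counterexample $Q_\alpha\psi$ satisfies $t\models Q_\alpha\psi$ and $h\not\models Q_\alpha\psi$. Compute $\beta=\mathrm{val}_Q(\psi)\ge\alpha$. There are two cases.

1. *Some thread of type $(Q,\beta)$ satisfies $t\models Q_\beta(\theta\wedge\psi)$.* Since $h\not\models Q_\alpha\psi$, we have $\theta\not\models\psi$. So the pending hypothesis $g$ of this thread does not entail $\psi$. Replace $\theta$ by $\theta\wedge\psi$. Now $\psi$ is a counterexample to $g$ for every survivor, and in particular the instance has not halted. We return $\psi$ to it.
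2. *No such thread exists.* We open a thread of type $(Q,\beta)$ with record $\psi$ and a fresh instance of $A$.

The survivors of a thread of type $(Q,\beta)$ have weight exactly $\beta$, since they entail a formula $\psi$ with $\mathrm{val}_Q(\psi)=\beta$. By the condition in Case 2, a new thread shares no survivor with an older thread of the same type. The sets of survivors are therefore disjoint and non-empty, so there are at most $|t|+1$ threads.

At every moment, the history of each instance is a legal run of $A$ on any of its survivors. Its length is thus polynomial in $|t|$ and the largest counterexample. Each record consists of its initial formula and of formulas that its instance has read or written. Every counterexample either opens a thread or advances an instance. So we obtain "yes" in polynomial time, and Lemma 6 applies. ∎

Together with Remark 1, this gives the following.

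**Corollary 2.** *The framework $\mathfrak F_{N\Pi}(\mathcal H^\wedge)$ is polynomial time learnable.*

For bounded heads, conjunctive queries are not available. We instead shrink bodies by intersection, working relative to the necessity-valued part.

**Theorem 9.** *There is a polynomial $q$ such that, for every fixed $w\ge1$, the framework $\mathfrak F_{N\Pi}(\mathcal H_w)$ has a polynomial time learner that asks at most $(|\Sigma|+2)^w\,q(|t|)$ queries.*

*Proof.* We learn the necessity-valued part with the threads of type $(N,\beta)$ from Theorem 8, applied to $\mathcal H^\wedge$. A formula $N_\beta(\chi_1\wedge\dots\wedge\chi_l)$ is equivalent to the set of the $N_\beta\chi_i$, so these threads need only clauses in their queries and hypotheses. We pass them clausal counterexamples only. The total number of such counterexamples, and of the queries they cause, is polynomial in $p$, independently of $w$.

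Write $\mathrm{val}$ for $\mathrm{val}_\Pi$. For a multiple $\beta\in(0,1]$ of $10^{-p}$, let $\beta'=1-\beta+10^{-p}$, and let $\mathrm{cl}_\beta$ denote closure under $t_{>1-\beta}=t_{\beta'}$. By Lemma 2, a closure can be computed with $|\Sigma|+1$ membership queries $N_{\beta'}(X\to y)$. Every scenario of weight at least $\beta$ contains $t_{>1-\beta}$. Therefore
$$\text{if }\mathrm{val}(\varphi)\ge\beta\text{ and }t_{>1-\beta}\cup\{\varphi\}\models\psi,\text{ then }\mathrm{val}(\psi)\ge\mathrm{val}(\varphi).\tag{3}$$

In this proof, a *head* is a subset of $\Sigma_\bot$ with at most $w$ elements. There are at most $(|\Sigma|+2)^w$ heads. For each weight $\beta$ met so far, we keep a list $\mathcal S_\beta$ of $\mathrm{cl}_\beta$-closed sets and the set of rules
$$R_\beta=\{\top\}\cup\{S\to Z\mid S\in\mathcal S_\beta,\ Z\text{ a head},\ t\models\Pi_\beta(S\to Z)\}.$$
The hypothesis $h$ consists of the necessity-valued part and all $\Pi_\beta\rho$ with $\rho\in R_\beta$. It is entailed by $t$.

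Let $X$ be $\mathrm{cl}_\beta$-closed and let $Y$ be a head. The pair $(X,Y)$ is *covered* if some $S\to Z$ in $R_\beta$ has $S\subseteq X$ and $Y\subseteq\mathrm{cl}_\beta(X\cup Z)$. Because $\top\in R_\beta$, this includes the case $Y\subseteq X$. The pair is *open* if it is not covered and $\mathrm{val}(X\to Y)=\beta$. The set $X$ is *open* if $(X,Y)$ is open for some head $Y$.

A counterexample $N_\alpha(X\to Y)$ yields a counterexample $N_\alpha(X\to y)$ for some $y\in Y$, which we pass to the threads. For a counterexample $\Pi_\alpha(X_0\to Y)$, we compute $\beta=\mathrm{val}(X_0\to Y)$ and $X=\mathrm{cl}_\beta(X_0)$. By (3), applied in both directions, $\mathrm{val}(X\to Y)=\beta$. We perform the first applicable step below and then submit the updated hypothesis.

1. *The weight $\beta$ is new.* Create an empty list $\mathcal S_\beta$.
2. *The pair $(X,Y)$ is covered by some $S\to Z$.* The clauses $X_0\to x$ for $x\in X$, and $X\cup Z\to y$ for $y\in Y$, all follow from $t_{\beta'}$. Together with $S\to Z$ they entail $X_0\to Y$. If they all followed from $h_{\beta'}$, the scenario of $\Pi_\beta(S\to Z)$ in $h$ would entail $X_0\to Y$, which is impossible. So one of them, say $\chi$, gives a counterexample $N_{\beta'}\chi$. Find it by Horn entailment tests and pass it to the threads.
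3. *The pair $(X,Y)$ is open.* While some $S\in\mathcal S_\beta$ has $X\not\subseteq S$ and $X\cap S$ is open, replace $X$ by $X\cap S$. Then add $X$ to $\mathcal S_\beta$ and update $R_\beta$.

Step 1 occurs at most $|t|$ times, and Step 2 polynomially often in $p$. To bound Step 3, consider the moment just before a set $X$ is added, and choose $Y$ with $(X,Y)$ open. Some formula $\Pi_\beta(U\to V)$ of $t$ has a scenario that entails $X\to Y$. Since $X$ is closed and $Y\not\subseteq X$, Equation (1) gives
$$U\subseteq X\quad\text{and}\quad Y\subseteq\mathrm{cl}_\beta(X\cup V).\tag{4}$$
We *charge* $X$ to this formula.

**Claim 9.1.** *If a set $S$ was charged earlier to the same formula, then $X\subsetneq S$.*

*Proof.* The set $X'=X\cap S$ is closed and contains $U$. So $\mathrm{val}(X'\to V)\ge\beta$. By (4), $t_{>1-\beta}\cup\{X'\to V\}$ entails $X\to Y$. Hence (3) gives $\mathrm{val}(X'\to V)\le\mathrm{val}(X\to Y)=\beta$.

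By (4) again, a rule covering $(X',V)$ would also cover $(X,Y)$. So $(X',V)$ is open. As the loop has stopped, $X\subseteq S$.

Finally, $U\subseteq S$ implies that $S\to V$ is in $R_\beta$. If $X=S$, this rule would cover $(X,Y)$. ∎

Each formula of $t$ is thus charged at most $|\Sigma|+1$ times, and the lists contain at most $|t|(|\Sigma|+1)$ sets in total. The loop in Step 3 shrinks $X$ at most $|\Sigma|$ times, and it scans one list each time.

Testing whether a set is open takes one closure and one valuation per head, that is, $O((|\Sigma|+2)^w\,p)$ queries. Updating $R_\beta$ takes one query per head. The total number of queries is therefore $(|\Sigma|+2)^w$ times a polynomial in $p$ that does not depend on $w$. For fixed $w$, the remaining work takes polynomial time. Lemma 6 completes the proof. ∎

Combining Theorem 9 with Corollary 1 determines the exponent up to an additive constant.

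**Corollary 3.** *There is a constant $c$ such that, for every fixed $w\ge1$, the framework $\mathfrak F_{N\Pi}(\mathcal H_w)$ is learnable in polynomial time with $O(|t|^{w+c})$ queries, but not with $o(|t|^w)$ queries.*

## 5 Conclusion

The transfer theorem of Persia and Ozaki cannot be extended to possibility-valued formulas in general. It fails for Horn implications even when all valuations are 1, so the obstacle is not the search for valuations. It is that possibility-valued formulas create incomparable scenarios, and some of these can mask another. Conjunctive queries remove the masking. With implications alone, its cost is exponential in the size of the heads.

We leave open whether an unconditional superpolynomial lower bound holds when examples are implications but hypotheses may use all of $\mathcal H^\wedge$. Theorem 5 gives such a bound only under a cryptographic assumption.
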